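# Noncommutative Fixed Modes and Structural Controllability of Relatively Coupled Systems on Tough Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks of $N$ identical controllable linear subsystems in which the relative coupling and the external control enter through one input matrix of rank $r$. Each directed edge carries an independent weight from a prescribed linear space of matrices, so channels may share weights in any pattern. Known connectivity criteria for such networks require that the subsystem have no fixed mode. We show that on sufficiently tough digraphs the true obstruction is a subset of these modes, which we call the *noncommutative fixed modes*. On every $5(r+1)^2$-tough digraph with at least one and fewer than $N/r$ driven vertices, they are exactly the uncontrollable eigenvalues for almost all weights. For rational data, their absence can be checked in deterministic polynomial time. A dichotomy follows: either one arbitrary driven vertex suffices on all such digraphs, or every digraph needs at least $\rho N$ driven vertices, where $\rho\ge 1/r$ is an explicit invariant of the subsystem. In the second case, $(\rho+\varepsilon)N$ suitably placed driven vertices suffice on every digraph whose toughness exceeds a bound depending only on $r$ and $\varepsilon$.

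## 1. Introduction

In mechanical structures, power grids and vehicle formations, each unit reacts to the differences between its own variables and those of its neighbors. Such a network is called a networked relative coupling system (NRCS). A central aim in the study of its controllability is a decoupled criterion, made of one algebraic condition on the subsystem and one combinatorial condition on the topology.

For single integrators with generic weights, reachability from the inputs is such a criterion (Goldin and Raisch, 2013). For high-order subsystems, rank tests are given by Wang et al. (2016), and generic conditions for single-input-single-output (SISO) nodes by Commault and Kibangou (2020). Zhang, Xia and Zhai (2021) treat three interaction fashions: one channel, several channels with a common weight, and several channels with independent weights. In each fashion they prove that reachability is necessary and sufficient for structural controllability, provided the subsystem has no fixed mode. Conversely, Xue and Roy (2021) show that with one diagonalizable interconnection matrix, a fixed mode forces a positive fraction of the subsystems to be driven.

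These results suggest that the fixed modes of a subsystem decide whether a large network can be controlled from a few vertices. Beyond the three fashions, the difficulty is that several weights may have coefficient matrices of high rank. The general criteria (Anderson and Hong, 1982) are then expensive, and verification is at least as hard as symbolic determinant identity testing (Zhang and Zhou, 2019).

In this paper we allow every linear interaction fashion, and we show that a network can remove a fixed mode shared by all of its subsystems. We identify the modes that cannot be removed in this way and call them noncommutative fixed modes. Assume that the subsystem is controllable, that its input matrix has rank $r$, and that different directed edges have independent weights.

- On every $5(r+1)^2$-tough digraph, a single driven vertex generically controls all other modes (Section 4). The threshold depends neither on the network size nor on the subsystem order. With fewer than $N/r$ driven vertices, this gives a necessary and sufficient condition that is checkable in polynomial time for rational data.
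- If noncommutative fixed modes are present, we determine the least fraction of driven vertices, within any prescribed error, on all sufficiently tough digraphs (Section 5).
- Toughness cannot be replaced by high connectivity, and the threshold must grow at least like $\sqrt r$ (Section 6).

The proofs rest on a new fact about noncommutative rank. A linear matrix of full noncommutative rank becomes nonsingular when large generic *dense* matrices are substituted for its variables. Bounds on their size are given by Derksen and Makam (2017) and Iwamasa (2026). We prove that generic grounded Laplacians of any sufficiently tough digraph do as well, even if the digraph has bounded degree. We start from a dimension count of the kind used for general quiver representations by Crawley-Boevey (1996) and Belmans et al. (2022). The new step makes this count local to each vertex. Quiver semistability has also been applied to networked systems by Murota and Soma (2026). They consider given interconnections and obtain a condition that is necessary, but not sufficient, for controllability.

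*Notations:* $\sigma(A)$ is the spectrum of $A$, $\otimes$ is the Kronecker product, and $\mathbf e_i$ is the $i$th unit vector. Subspaces and varieties are complex unless stated otherwise. "Almost all" means all outside a proper algebraic subset.

## 2. Problem formulation

### 2.1. Motivating example

Consider $N$ vectors $x_i\in\mathbb R^3$ that precess about the third axis and interact gyroscopically about the other two:
$$\dot x_i=\mathbf e_3\times x_i+\sum_j\big(l^{[1]}_{ij}\mathbf e_1+l^{[2]}_{ij}\mathbf e_2\big)\times(x_j-x_i)+\delta_iu_i .$$
Each weight is shared by two of the four scalar channels, so the channels are neither all equally weighted nor all independently weighted. The same kind of sharing occurs for masses moving in space and joined by isotropic springs and dampers.

A skew-symmetric $3\times3$ matrix is singular, so $0$ is a fixed mode of this subsystem. On a star, all but at most three leaves must be driven. Nevertheless, we will see that one driven vertex suffices on every $80$-tough digraph.

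### 2.2. Problem statement

Let $\mathcal G$ be a digraph on $\{1,\dots,N\}$ without self-loops, and let $\mathcal N_i$ be the set of in-neighbors of $i$. The $i$th subsystem is
$$\dot x_i=Ax_i+B\Big(\sum_{j\in\mathcal N_i}K_{ij}C(x_j-x_i)+\delta_iu_i\Big),\tag{1}$$
where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times p}$, $C\in\mathbb R^{p\times n}$ and $\delta_i\in\{0,1\}$. The weights $K_{ij}$ range independently over a given linear space $\mathcal K\subseteq\mathbb R^{p\times p}$, called the *interaction fashion*. The fashions of Zhang, Xia and Zhai (2021) are $p=1$, the scalar matrices, and the diagonal matrices.

Vertex $i$ is *driven* if $\delta_i=1$, and is a *follower* otherwise. Let $m$ be the number of driven vertices, $F$ the set of followers, and $r=\operatorname{rank}B$. Choose a basis $K_1,\dots,K_q$ of $\mathcal K$, and write $H_k=BK_kC$ and $K_{ij}=\sum_kl^{[k]}_{ij}K_k$. The lumped system has matrices
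$$A_{\rm sys}=I_N\otimes A-\sum_{k=1}^qL_k\otimes H_k,\qquad B_{\rm sys}=\Delta\otimes B,$$
where $L_k$ is the Laplacian with weights $l^{[k]}_{ij}$, and the columns of $\Delta$ are the $\mathbf e_i$ with $\delta_i=1$.

The NRCS (1) is *structurally controllable* if it is controllable for some real weights, and hence for almost all. Controllability of $(A,B)$ is necessary for this and is **assumed throughout**.

**Definition 1.** A number $\lambda\in\mathbb C$ is a *fixed mode* if $\lambda\in\sigma(A-BKC)$ for all $K\in\mathcal K$ (cf. Wang and Davison, 1973). It is a *noncommutative fixed mode* if some subspace $U\subseteq\mathbb C^n$ satisfies
$$\dim\big((\lambda I-A)U+H_1U+\dots+H_qU\big)<\dim U.\tag{2}$$
The two sets of modes are denoted by $\Psi$ and $\Psi_{\rm nc}$.

Clearly $\Psi_{\rm nc}\subseteq\Psi\subseteq\sigma(A)$. Condition (2) says that the span of $\lambda I-A,H_1,\dots,H_q$ does not have full noncommutative rank.

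**Problem 1.** Given $(A,B,C,\mathcal K)$, find which modes of (1) are generically uncontrollable and how many vertices must be driven, by conditions that treat the subsystem and the topology separately.

## 3. Preliminaries

**Definitions from graph theory:** Let $t$ be a positive integer. We call $\mathcal G$ *$t$-tough* if $N>t$ and $|S|\ge tc$ for every vertex set $S$ such that $\mathcal G-S$ has $c\ge2$ strong components. An undirected graph is regarded as a digraph with both orientations of each edge, and the notion is then that of Chvátal (1973). We use only two consequences.

- **(T1)** If $|S|<t$, then $\mathcal G-S$ is strongly connected and has at least two vertices. In particular, all in-degrees are at least $t$.
- **(T2)** If $a$ vertices of $\mathcal G-S$ lie on no cycle of $\mathcal G-S$, then $|S|\ge ta$.

For (T2), each such vertex is a strong component, and if it is the only component then $|S|=N-1\ge t$. We also use Turán's bound: a graph with $a$ vertices and at most $da$ edges has an independent set of size at least $a/(2d+1)$.

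**Stability of pencils:** A *pencil of size $r$* is a tuple $\mathcal P=(E,H_1,\dots,H_q)$ of linear maps $V\to V'$ with $\dim V=\dim V'=r$. A pair of subspaces $(U,W)$ of $V$ and $V'$ is *invariant* if all these maps send $U$ into $W$. It is *tight* if in addition $\dim U=\dim W$. The pairs $(0,0)$ and $(V,V')$ are *trivial*.

The pencil is *semistable* if $\dim U\le\dim W$ for every invariant pair. It is *stable* if moreover $r\ge1$ and every tight pair is trivial. A *morphism* to a pencil $(\tilde E,\tilde H_1,\dots,\tilde H_q)$ is a pair of linear maps $(f,g)$ with $gE=\tilde Ef$ and $gH_k=\tilde H_kf$ for all $k$. The following facts are standard.

**Lemma 1** (see King, 1994).

1. If $(U,W)$ is tight, then $\mathcal P$ is semistable if and only if the pencils induced on $(U,W)$ and $(V/U,V'/W)$ are. In suitable bases, a semistable pencil is block triangular with stable diagonal blocks.
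2. In a semistable pencil, intersections of tight pairs are tight, and every nonzero tight pair contains one that induces a stable pencil.
3. A morphism between stable pencils is zero or invertible. A morphism from a stable pencil to itself is scalar.

**Reduction of the PBH test:** Let $\Theta_i$ be the space of complex weights $\theta_i=(l^{[k]}_{ij})_{j,k}$ on the edges entering $i$, and let $\Theta=\prod_{i\in F}\Theta_i$. For a pencil $\mathcal P$, define linear maps $\psi_i(x):\Theta_i\to V'$ and $M(\theta):V^N\to(V')^F$ by
$$\psi_i(x)\theta_i=\sum_{j\in\mathcal N_i}\sum_kl^{[k]}_{ij}H_k(x_i-x_j),\qquad M(\theta)x=\big(Ex_i+\psi_i(x)\theta_i\big)_{i\in F}.$$
Always $\dim\ker M(\theta)\ge mr$, with equality exactly when $M(\theta)$ is onto.

For $\lambda\in\mathbb C$, put $V'=\operatorname{im}B$ and $V_\lambda=\{x\in\mathbb C^n:(\lambda I-A)x\in V'\}$. Since $(A,B)$ is controllable, $\lambda I-A$ maps $\mathbb C^n$ onto $\mathbb C^n/V'$, and so $\dim V_\lambda=r$. The restrictions of $\lambda I-A,H_1,\dots,H_q$ to maps $V_\lambda\to V'$ form a pencil $\mathcal P_\lambda$ of size $r$. Let $M_\lambda$ be the corresponding map $M$.

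**Lemma 2.** 1) The matrix $[\lambda I-A_{\rm sys},B_{\rm sys}]$ has full row rank if and only if $M_\lambda(\theta)$ is onto. 2) The pencil $\mathcal P_\lambda$ is semistable if and only if $\lambda\notin\Psi_{\rm nc}$.

*Proof:* 1) Modulo $(V')^N$, the matrix acts as $(x,u)\mapsto((\lambda I-A)x_i)_i$. This map is onto, and its kernel is $\{(x,u):x\in V_\lambda^N\}$. Hence the matrix has full row rank if and only if it sends this kernel onto $(V')^N$. The inputs fill exactly the driven components of $(V')^N$, and the other components are given by $M_\lambda(\theta)$.

2) An invariant pair of $\mathcal P_\lambda$ with $\dim W<\dim U$ gives (2). Conversely, let $U$ satisfy (2), and let $W$ be the space on its left side. The pair $(U\cap V_\lambda,W\cap V')$ is invariant. Since $\lambda I-A$ embeds $U/(U\cap V_\lambda)$ in $W/(W\cap V')$, we get $\dim(W\cap V')<\dim(U\cap V_\lambda)$. $\square$

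## 4. NRCSs with few driven vertices

This section proves the main result.

**Theorem 1.** Let $(A,B)$ be controllable, let $\mathcal K$ be any interaction fashion, and let $\mathcal G$ be $5(r+1)^2$-tough.

1. If $m\ge1$, then for almost all weights every uncontrollable eigenvalue of (1) lies in $\Psi_{\rm nc}$.
2. If $1\le m<N/r$, then for almost all weights the set of uncontrollable eigenvalues equals $\Psi_{\rm nc}$. In particular, (1) is structurally controllable if and only if $\Psi_{\rm nc}=\emptyset$.

The location of the driven vertices plays no role, and the weights $l_{ij}^{[k]}$ may be taken positive. Under 2), the network is generically stabilizable exactly when $\Psi_{\rm nc}$ lies in the open left half-plane.

The usual reduction to a spanning tree cannot prove this theorem. Take $A=0$ and $B=C=I_3$, and let $\mathcal K$ consist of all skew-symmetric matrices. Then $\Psi_{\rm nc}=\emptyset$, by the computation in Example 1 below. Yet $M_0(\theta)$ is never onto if some follower has only one in-neighbor.

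We need several intermediate results. The first is a counting bound. For a pencil and subspaces $W,W'\subseteq V'$, put
$$\begin{aligned}\varphi(W,W')&=\dim\{x\in V:Ex\in W,\ H_kx\in W'\text{ for all }k\},\\ \kappa(W)&=r-\dim\{x\in V:H_kx\in W\text{ for all }k\},\\ \alpha(W)&=\varphi(W,W)-\dim W.\end{aligned}$$
Then $\alpha+\kappa\le r$, and the pencil is semistable exactly when $\alpha(W)\le0$ for all $W$. We write $\alpha_\lambda,\kappa_\lambda$ for these functions of $\mathcal P_\lambda$.

**Lemma 3.** Let $\alpha_\lambda(W)>0$. For any digraph and any weights, if $M_\lambda(\theta)$ is onto, then
$$m\ge\frac{\alpha_\lambda(W)}{\alpha_\lambda(W)+\kappa_\lambda(W)}\,N\ge\frac Nr.$$

*Proof:* Let $U$ and $U'$ be the subspaces in the definitions of $\varphi(W,W)$ and $\kappa(W)$. If $x_i\in U$ at the followers and $x_j\in U'$ at the driven vertices, then $M_\lambda(\theta)x\in W^F$. So $M_\lambda(\theta)$ induces a surjection $(V_\lambda/U)^{N-m}\oplus(V_\lambda/U')^m\to(V'/W)^{N-m}$. Comparing dimensions gives $m\kappa_\lambda(W)\ge(N-m)\alpha_\lambda(W)$. $\square$

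The next result is a partial converse, valid for all digraphs. It says that any loss of rank is accounted for by subspaces attached to the vertices, apart from a few edges at each vertex.

Let $\mathcal Z\subseteq\Theta$ be an irreducible subvariety, and let $\nu$ be the least value of $\dim\ker M(\theta)$ on $\mathcal Z$. Let $\mathcal C(\mathcal Z)$ be the closure of the vector bundle
$$\{(\theta,x):\theta\in\mathcal Z,\ \dim\ker M(\theta)=\nu,\ M(\theta)x=0\}.$$
It is irreducible of dimension $\dim\mathcal Z+\nu$. Let $\mathcal X$ be the closure of its projection to $V^N$, and let $w_i$ be the largest rank of $\psi_i(x)$ on $\mathcal X$.

Consider the subgraph formed by all edges entering followers with $w_i=0$. Its weakly connected components are called *clusters*. The smallest vertex of a cluster is its *root*.

**Proposition 1.** Let the pencil, the digraph and the follower set be arbitrary, and let $\mathcal Z$ have codimension $c\in\{0,1\}$. There are subspaces $U_j\subseteq V$ for $1\le j\le N$, and $W_i\subseteq V'$ for $i\in F$, with $\sum_j\dim U_j=\dim\mathcal X$ and $\dim W_i=w_i$, such that:

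1. $\nu-c\le\sum_j\dim U_j-\sum_{i\in F}w_i$.
2. $EU_i\subseteq W_i$ for all but at most $c$ followers.
3. Call an edge $(j,i)$ with $i\in F$ *bad* if $H_kU_j\not\subseteq W_i$ for some $k$. At most $r$ bad edges enter each follower.
4. If $j$ lies in a cluster and is not its root, then $H_kU_j=0$ for all $k$.

*Proof:* See the appendix. $\square$

Stability restricts how such subspaces can vary along a cycle without bad edges. The proof adapts a familiar argument from Clifford theory.

**Lemma 4.** Let $\mathcal P$ be stable, with some $H_k\ne0$. Then $\bigcap_k\ker H_k=0$, and there is a vector $z\in V'$ with the following property. Suppose that pairs $(U_s,W_s)$, indexed by $s\in\mathbb Z/\ell\mathbb Z$, satisfy
$$EU_s\subseteq W_s,\qquad H_kU_s\subseteq W_{s+1},\qquad\dim U_s\ge\dim W_s\qquad\text{for all }s,k.$$
If one pair is nontrivial, then all are, and $z$ lies in some but not all of the $W_s$.

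*Proof:* If $x\neq0$ were in every $\ker H_k$, then $(\mathbb Cx,\mathbb CEx)$ would be tight by semistability. It would then equal $(V,V')$, forcing all $H_k=0$.

Let $\Gamma$ be the group of invertible pairs $(f,g)$ such that $gE=Ef$ and $gH_k=\omega H_kf$ for all $k$, for some root of unity $\omega$. The map $(f,g)\mapsto\omega$ is a homomorphism, and by Lemma 1 its kernel consists of scalars. Any two roots of unity generate a cyclic group. Thus any two elements of $\Gamma$ generate a group that is cyclic modulo scalars, so they commute. Let $z\ne0$ be a common eigenvector of all the maps $g$.

Define a pencil $\widehat{\mathcal P}$ from $V^\ell$ to $(V')^\ell$, in which $E$ acts within each component and $H_k$ maps component $s$ to component $s+1$. For $\omega^\ell=1$, the maps $x\mapsto(\omega^{-s}x)_s$ embed the stable pencil $\mathcal P^\omega=(E,\omega H_1,\dots,\omega H_q)$ in $\widehat{\mathcal P}$, and $\widehat{\mathcal P}=\bigoplus_\omega\mathcal P^\omega$. Hence $\widehat{\mathcal P}$ is semistable. Its invariant pair $(\bigoplus U_s,\bigoplus W_s)$ is therefore tight, and $\dim U_s=\dim W_s$ for every $s$.

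If $W_{s+1}=0$, then $U_s=0$ and so $W_s=0$. If $U_s=V$, then $(U_{s+1},W_{s+1})$ is a nonzero tight pair of $\mathcal P$, and so equals $(V,V')$. Thus one trivial pair makes all pairs trivial. Assume now that none is trivial.

By Lemma 1, the tight pair contains the image of an injective morphism $(f,g):\mathcal P^\zeta\to\widehat{\mathcal P}$ for some $\zeta$ with $\zeta^\ell=1$. Each component $(f_\omega,g_\omega):\mathcal P^\zeta\to\mathcal P^\omega$ is zero or belongs to $\Gamma$. So every entry of the nonzero vector $gz=(\sum_\omega\omega^{-s}g_\omega z)_s$ is a multiple of $z$. Hence $z\in W_s$ for some $s$.

Finally, the intersection of all cyclic shifts of the tight pair is tight. Thus $(\bigcap U_s,\bigcap W_s)$ is a tight pair of $\mathcal P$ other than $(V,V')$. It is therefore zero, and $z\notin\bigcap W_s$. $\square$

**Proposition 2.** Let $\mathcal P$ be a stable pencil of size $r$, let $\mathcal G$ be $t$-tough with $t=5(r+1)^2$, and let $m=1$. Then $M(\theta)$ is onto for almost all $\theta$. If $E\ne0$, the exceptional set has codimension at least two in $\Theta$.

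*Proof:* If all $H_k=0$, then $E$ is invertible and $M(\theta)$ is always onto. Assume that some $H_k\ne0$.

Let $\mathcal C_0$ be the closure of the set of solutions of $M(\theta)x=0$ at which every $\psi_i(x)$ is onto. If this set is nonempty, it is an affine bundle over an open subset of $V^N$. Then $\mathcal C_0$ is irreducible of dimension $\dim\Theta+r$.

Let $\mathcal Z$ be either $\Theta$ or an irreducible hypersurface on which $M(\theta)$ is never onto. In both cases $\nu-c\ge r$. We will show that
$$\nu-c=r,\qquad\text{and}\qquad E=0\ \text{ or }\ \mathcal C(\mathcal Z)=\mathcal C_0.\tag{3}$$
For $\mathcal Z=\Theta$, this gives the first assertion. If $E\neq0$, it also excludes the hypersurface, because $\mathcal C(\mathcal Z)=\mathcal C_0=\mathcal C(\Theta)$ forces $\mathcal Z=\Theta$.

Take the subspaces of Proposition 1.

(Clusters) Suppose first that one cluster contains every vertex. Since $\bigcap\ker H_k=0$, every $x\in\mathcal X$ has all its components equal, and they lie in $\ker E$. So $r\le\nu-c\le\dim\mathcal X\le\dim\ker E$, which gives (3).

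Assume from now on that no cluster contains every vertex. Let $O$ consist of the driven vertex and the possible exceptional follower in Proposition 1, part 2. Let $R$ be the set of roots. Put $d_i=\dim U_i-w_i$ and
$$Q=\{i\notin O\cup R:d_i<0\},\qquad X=\{i\notin O\cup R\cup Q:(U_i,W_i)\text{ is nontrivial}\}.$$
Each vertex of $O$ contributes at most $r$ to the right side of Proposition 1, part 1. Hence $-r\le\sum_{i\notin O}d_i\le r|R|+r|X|-|Q|$, that is,
$$|Q|\le r(|R|+|X|+1).\tag{4}$$

Fix a cluster, and delete all its vertices other than the followers with $w_i=0$. These followers can then no longer be reached from outside the cluster. By (T1), at least $t$ vertices were deleted. Each deleted vertex $j\notin O\cup R$ has $w_j>0$, and has $U_j=0$ by Proposition 1, part 4. So it lies in $Q$. The clusters are disjoint, so $|Q|\ge(t-1)|R|-2$. With (4), this gives
$$(t-1-r)|R|\le r|X|+r+2.\tag{5}$$

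(The set $X$ is empty) Suppose it is not. Split $X$ according to whether $W_i$ contains the vector $z$ of Lemma 4. Apply Turán's bound to the bad edges within the larger part. We obtain a nonempty set $J\subseteq X$ such that:

- $|X|\le(4r+2)|J|$;
- no bad edge has both ends in $J$;
- $z$ lies in all or none of the $W_i$, $i\in J$.

Let $S$ consist of $O\cup R\cup Q\cup(X\setminus J)$ and the tails of all bad edges entering $J$. Then $S\cap J=\emptyset$. Every vertex of $\mathcal G-S$ satisfies $EU_i\subseteq W_i$ and $d_i\ge0$, and it either lies in $J$ or carries a trivial pair.

No edge of $\mathcal G-S$ is bad. This holds by construction for edges entering $J$. An edge entering a vertex with $W_i=V'$ is never bad. An edge entering a vertex with $W_i=0$ starts in a cluster, and can be bad only if it starts at the root.

By Lemma 4, a cycle of $\mathcal G-S$ that meets $J$ would lie in $J$, and $z$ would belong to some but not all of its spaces $W_i$. So there is no such cycle, and (T2) gives $|S|\ge t|J|$.

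On the other hand, (5) gives $(5r^2+9r+4)|R|\le(4r^2+3r+2)|J|$, so $|R|\le|J|$. By (4),
$$|S|\le(r+2)+(r+1)(|R|+|X|)+(r-1)|J|\le(4r^2+9r+4)|J|<t|J|.$$
This contradiction shows that $X=\emptyset$.

(Conclusion) Now (5) gives $R=\emptyset$, so every $w_i$ is positive, and (4) gives $|Q|\le r$. Every vertex outside $O\cup Q$ therefore carries the pair $(V,V')$. In particular some $w_i$ equals $r$, so $\sum_kH_kV=V'$.

Every follower $i$ has at least $t>2r+2$ in-neighbors. Hence some edge entering $i$ is not bad and starts outside $O\cup Q$. This gives $W_i\supseteq\sum_kH_kV$, so $w_i=r$ for all $i\in F$. Proposition 1, part 1, now reads
$$r\le\nu-c\le\dim\mathcal X-r(N-1)\le r.$$
Thus $\nu-c=r$. Moreover, $\mathcal C(\mathcal Z)$ is contained in $\mathcal C_0$ and has the same dimension, so the two are equal. This proves (3). $\square$

***Proof of Theorem 1:*** For 1), we may discard all driven vertices but one. Let $\lambda\notin\Psi_{\rm nc}$. By Lemmas 1 and 2, $M_\lambda(\theta)$ is block triangular, and its diagonal blocks are the maps $M(\theta)$ of stable pencils of size at most $r$. It is onto whenever all these blocks are. By Proposition 2, this holds for almost all $\theta$, which settles the finitely many $\lambda\in\sigma(A)\setminus\Psi_{\rm nc}$.

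If $\lambda\notin\sigma(A)$, the map $E$ is invertible in each block. The weights at which $\lambda$ is uncontrollable then form a set of codimension at least two. So the constructible set of pairs $(\lambda,\theta)$ with $\lambda\notin\sigma(A)$ at which the PBH test fails has dimension at most $\dim\Theta-1$. Its projection lies in a proper subvariety of $\Theta$. The real points of a proper subvariety form a proper real algebraic set, and 1) follows.

For 2), Lemma 3 shows that every $\lambda\in\Psi_{\rm nc}$ is uncontrollable for all weights when $m<N/r$. $\square$

**Corollary 1.** For rational data, the condition $\Psi_{\rm nc}=\emptyset$ can be checked in deterministic polynomial time. Hence so can structural controllability, on inputs that satisfy the assumptions of Theorem 1, part 2.

*Proof:* Consider the rational pencil $(A\otimes I-I\otimes A,\ I\otimes H_1,\dots,I\otimes H_q)$ of size $n^2$. Triangularizing $A$ in the first factor makes it block triangular, with diagonal blocks $(\lambda I-A,H_1,\dots,H_q)$ for $\lambda\in\sigma(A)$. By Lemma 1, it is semistable if and only if $\Psi_{\rm nc}=\emptyset$. Semistability of a rational pencil is decidable in deterministic polynomial time (Garg et al., 2020; Ivanyos et al., 2018). $\square$

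**Remark 1.** Take $A=0$, $B=C=I$, and a single edge from a driven vertex to a follower. This network is structurally controllable exactly when $\mathcal K$ contains a nonsingular matrix. So on two vertices the problem already contains symbolic determinant identity testing, in contrast with Corollary 1.

**Remark 2.** If $E=0$, then $M(\theta)$ vanishes on constant vectors. For $m=1$ its rank is therefore that of $\sum_k\tilde L_k\otimes H_k$, where the grounded Laplacian $\tilde L_k$ is $L_k$ without the row and column of the driven vertex. By Lemma 1 and Proposition 2, if $r\times r$ matrices $H_1,\dots,H_q$ have full noncommutative rank, this matrix is generically nonsingular on every $5(r+1)^2$-tough digraph.

## 5. NRCSs with noncommutative fixed modes

We now determine how many vertices must be driven when $\Psi_{\rm nc}\ne\emptyset$. Define
$$\rho=\max\Big\{\frac{\alpha_\lambda(W)}{\alpha_\lambda(W)+\kappa_\lambda(W)}:\ \lambda\in\Psi_{\rm nc},\ W\subseteq\operatorname{im}B,\ \alpha_\lambda(W)>0\Big\}.$$
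This number lies in $[1/r,1]$ and depends only on $(A,B,C,\mathcal K)$. Let $m^*(\mathcal G)$ be the least size of a driven set that makes (1) structurally controllable.

**Theorem 2.** Let $(A,B)$ be controllable and $\Psi_{\rm nc}\neq\emptyset$.

1. Every digraph satisfies $m^*(\mathcal G)\ge\rho N$.
2. Let $0<\varepsilon<1$, and let $D\ge6r/\varepsilon$ be an integer with $\exp(\varepsilon^2D/18)\ge11D^2$. Every $3D^2$-tough digraph satisfies $m^*(\mathcal G)\le(\rho+\varepsilon)N$.

Thus $m^*(\mathcal G)/N\to\rho$ along every sequence of digraphs whose toughness tends to infinity. The proof uses two lemmas.

**Lemma 5.** For $D\ge4$, every $3D^2$-tough digraph has a spanning subgraph in which all in-degrees and out-degrees equal $D$.

*Proof:* Suppose there is none. Apply the max-flow min-cut theorem to the bipartite network with capacity $D$ at each tail and each head, and capacity $1$ on each edge. It gives vertex sets $P,Q$ such that the set $\mathcal E$ of edges starting outside $Q$ and ending in $P$ satisfies $|\mathcal E|<D(|P|-|Q|)$. With $a=|P\setminus Q|$, we get $|Q\setminus P|<a$ and $|\mathcal E|<Da$.

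All edges within $P\setminus Q$ belong to $\mathcal E$. So $P\setminus Q$ contains an independent set $J$ with $|J|\ge a/(2D+1)$. Delete $Q\setminus P$, and for each edge of $\mathcal E$ delete one endpoint outside $J$. Fewer than $(D+1)(2D+1)|J|\le3D^2|J|$ vertices are deleted.

In the remaining digraph, an edge that starts outside $Q$ ends outside $P$, and hence outside $Q$. A walk from $J$ therefore never returns to $P$. So no vertex of $J$ lies on a cycle, contradicting (T2). $\square$

**Lemma 6.** Suppose that $\beta\ge0$ and $\alpha(W)\le\beta\kappa(W)$ for all $W$. Then every cyclic sequence of subspaces $W_s\subseteq V'$ satisfies
$$\sum_s\big[\varphi(W_s,W_{s+1})-\dim W_s-\beta\kappa(W_s)\big]\le0.$$

*Proof:* We use a standard uncrossing argument. For a linear map $\Phi$ and subspaces $Y,Y'$,
$$\dim\Phi^{-1}(Y+Y')+\dim\Phi^{-1}(Y\cap Y')\ge\dim\Phi^{-1}Y+\dim\Phi^{-1}Y'.$$
So the sum in the lemma is supermodular under componentwise sums and intersections of sequences. It takes finitely many values, and the componentwise sum of two maximizers is a maximizer. Summing all cyclic shifts of a maximizer gives a constant maximizer $(W,\dots,W)$. Each of its terms equals $\alpha(W)-\beta\kappa(W)\le0$. $\square$

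***Proof of Theorem 2:*** Part 1) follows from Lemmas 2 and 3. For 2), we may assume $\rho+\varepsilon<1$, since driving all vertices suffices. Put
$$\beta=\frac{\rho}{1-\rho},\qquad\eta=\frac{\varepsilon D}6\ge r,\qquad\pi=\rho+\frac{5\varepsilon}6.$$
Let $\mathcal G'$ be the $D$-regular subgraph given by Lemma 5.

(Choice of the driven vertices) Drive each vertex independently with probability $\pi$. Consider the $2N$ events that an in-neighborhood or an out-neighborhood in $\mathcal G'$ contains a number of driven vertices outside $[\pi D-\eta,\pi D+\eta]$. By Hoeffding's inequality, each has probability at most $P_0=2\exp(-\varepsilon^2D/18)$. Each is mutually independent of all but at most $2D^2-1$ of the others.

Since $\mathrm eP_0\cdot2D^2\le1$, the Lovász local lemma (Alon and Spencer, 2016) gives a choice that avoids all these events. Counting the edges of $\mathcal G'$ that leave driven vertices yields $1\le m\le(\rho+\varepsilon)N$.

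Since $3D^2\ge5(r+1)^2$, Theorem 1 leaves only the modes $\lambda\in\Psi_{\rm nc}$. Fix one of them. By the definition of $\rho$, we have $\alpha_\lambda\le\beta\kappa_\lambda$. Apply Proposition 1 to $\mathcal P_\lambda$ with $\mathcal Z=\Theta$, and write $\kappa_i=\kappa_\lambda(W_i)$.

(Edges between followers) Let $D_1=\lfloor(1-\pi)D+\eta\rfloor$, so that $1\le D_1\le(1-\rho)D$. In the subgraph of $\mathcal G'$ induced by $F$, all in-degrees and out-degrees lie in $[D_1-2\eta,D_1]$. Add auxiliary edges, allowing loops and parallel edges, to make it $D_1$-regular. At most $r+2\eta\le3\eta$ edges entering any follower are bad or auxiliary.

For every edge $(j,i)$ of this multigraph, $EU_j\subseteq W_j$ gives $\dim U_j\le\varphi(W_j,W_i)+\kappa_i$. The term $\kappa_i$ can be dropped if the edge is neither bad nor auxiliary. Decompose the multigraph into cycles, sum over all edges, and apply Lemma 6:
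$$D_1\sum_{i\in F}(\dim U_i-w_i)\le(\beta D_1+3\eta)\sum_{i\in F}\kappa_i\le(\rho D+3\eta)\sum_{i\in F}\kappa_i.\tag{6}$$

(Edges from driven vertices) In $\mathcal G'$, each follower $i$ receives at least $\pi D-\eta-r\ge\rho D+3\eta$ edges that start at driven vertices and are not bad. For each such edge $(j,i)$, we have $r-\dim U_j\ge\kappa_i$. Each driven vertex has at most $D_1$ out-neighbors in $F$. Therefore
$$(\rho D+3\eta)\sum_{i\in F}\kappa_i\le D_1\sum_{j\notin F}(r-\dim U_j).\tag{7}$$

Together, (6), (7) and Proposition 1, part 1, give $\nu\le mr$. So $M_\lambda(\theta)$ is onto for almost all $\theta$. $\square$

## 6. Classification of subsystems and application examples

The preceding results divide all subsystems into three classes.

**Corollary 2.** Let $(A,B)$ be controllable and let $\mathcal K$ be any interaction fashion.

1. If $\Psi=\emptyset$, then (1) is structurally controllable if and only if every vertex is reachable from a driven vertex.
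2. If $\Psi\neq\emptyset$ and $\Psi_{\rm nc}=\emptyset$, then any one driven vertex suffices on every $5(r+1)^2$-tough digraph. However, for $N\ge2t$, the $t$-connected complete bipartite graph with parts of sizes $t$ and $N-t$ needs at least $N-(r+1)t$ driven vertices.
3. If $\Psi_{\rm nc}\ne\emptyset$, then every digraph needs at least $\rho N\ge N/r$ driven vertices.

*Proof:* 1) Unreachable vertices evolve independently of the inputs, which gives necessity. For sufficiency we use Theorem 2 of Zhang, Xia and Zhai (2021): for scalar weights, reachability is sufficient if $\bigcap_{l\in\mathbb R}\sigma(A+lBC)=\emptyset$. Since $\Psi=\emptyset$, almost every $K\in\mathcal K$ satisfies $\sigma(A-BKC)\cap\sigma(A)=\emptyset$. Apply that theorem to $(A,B,KC)$.

2) The first claim is Theorem 1. For the second, let $\lambda\in\Psi$. An eigenvector of $A-BKC$ at $\lambda$ lies in $V_\lambda$, so in each block row $i$ of $M_\lambda(\theta)$ the coefficient of $x_i$ is singular. If the part of size $N-t$ contains $a$ followers, their block rows have rank at most $(r-1)a+rt$. Surjectivity requires $a\le rt$.

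3) This is Theorem 2, part 1. $\square$

**Remark 3.** The second class is empty in the three fashions of Zhang, Xia and Zhai (2021). Indeed, $\Psi=\Psi_{\rm nc}$ follows from the Kronecker canonical form for scalar weights, and from the rank test of Anderson and Clements (1981) for diagonal weights. This explains why ordinary fixed modes are the obstruction there. Theorem 2 applies to those fashions too, and covers the subsystems that their connectivity criteria exclude.

**Example 1** (The motivating example revisited). Here $B=C=I_3$, and $A,H_1,H_2$ span the skew-symmetric matrices. The eigenvalues of $A-l_1H_1-l_2H_2$ are $0$ and $\pm\mathrm i(1+l_1^2+l_2^2)^{1/2}$, so $\Psi=\{0\}$.

The skew-symmetric matrices send a line $\mathbb Cx$ onto the plane $\{y:y^\intercal x=0\}$. Different lines give different planes, so the images of any larger subspace span $\mathbb C^3$. Hence $\Psi_{\rm nc}=\emptyset$, and the subsystem belongs to the second class with $r=3$. The claims in Section 2.1 follow from Corollary 2 and its proof.

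**Example 2** (Sparse tough topologies). Join each vertex of a ring with $N>2t$ to its $t$ nearest neighbors on either side. This graph is $t$-tough, because splitting it into $c\ge2$ components requires $c$ gaps of at least $t$ deleted vertices each.

Local density is not needed. A connected $d$-regular graph whose nontrivial adjacency eigenvalues have modulus at most $\mu$ has toughness at least $d/\mu-1$ (Gu, 2021). So Theorem 1 applies to non-bipartite Ramanujan graphs whose degree is large in terms of $r$, and these can have arbitrarily large girth (Lubotzky et al., 1988).

**Example 3** (The threshold must grow with $r$). For each $N\ge3$, Derksen and Makam (2017, Section 4) construct integer matrices $H_k$ of size $r=N^2-1$ with full noncommutative rank, such that $\sum_kX_k\otimes H_k$ is singular for all $X_k$ of size $N-1$. Take $A=0$, $B=C=I$ and $\mathcal K=\operatorname{span}\{H_k\}$. Then $\Psi_{\rm nc}=\emptyset$.

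The complete digraph on $N$ vertices is $(N-1)$-tough, but by Remark 2 it is not structurally controllable from one vertex. So the best threshold in Theorem 1, part 1, lies between orders $r^{1/2}$ and $r^2$.

## 7. Conclusions

For NRCSs with identical controllable subsystems and any linear interaction fashion, the noncommutative fixed modes are the only obstruction to control from one vertex on $5(r+1)^2$-tough digraphs. When they are present, the invariant $\rho$ gives the least fraction of driven vertices in the limit of large toughness. Both results separate the subsystem from the topology.

The proofs require independent weights on different directed edges, so symmetric weights are not covered. We also do not give an exact criterion for digraphs of small toughness, or the optimal growth of the threshold in $r$.

## Appendix: Proof of Proposition 1

Write $\mathcal C=\mathcal C(\mathcal Z)$. By generic smoothness, $\mathcal C$ has a dense Zariski-open subset $\mathcal C^\circ$ such that at every $(\theta,x)\in\mathcal C^\circ$:

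- $\mathcal C$ is smooth at $(\theta,x)$, and $\mathcal X$ is smooth at $x$;
- the differential of the projection $\mathcal C\to\mathcal X$ is onto;
- $\operatorname{rank}\psi_i(x)=w_i$ for all $i\in F$.

The fiber of $\mathcal C$ over such an $x$ lies in the affine space $\{\theta:\psi_i(x)\theta_i=-Ex_i,\ i\in F\}$, which has codimension $\sum w_i$. Since $\dim\mathcal C=\dim\Theta-c+\nu$, we get
$$\nu-c\le\dim\mathcal X-\sum_{i\in F}w_i.\tag{8}$$

(Tangent conditions) At a point of $\mathcal C^\circ$, let $T\subseteq V^N$ be the tangent space of $\mathcal X$. Let $W_i=\operatorname{im}\psi_i(x)$ and $\mathcal R_i=\ker\psi_i(x)$. Every $v\in T$ lifts to a tangent vector $(\dot\theta,v)$ of $\mathcal C$. Since $\psi_i(x)$ is linear in $x$, differentiating $M(\theta)x=0$ gives
$$Ev_i+\psi_i(v)\theta_i=-\psi_i(x)\dot\theta_i\in W_i.\tag{9}$$
The derivative of a family of linear maps of constant rank sends the kernel into the image. Hence also
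$$\psi_i(v)\mathcal R_i\subseteq W_i\qquad(v\in T,\ i\in F).\tag{10}$$

(Passing to small weights) If $c=0$, the image of $\mathcal C^\circ$ contains a nonempty Zariski-open subset of $\Theta$, and such a set is dense in the Euclidean topology. So there is a sequence in $\mathcal C^\circ$ along which $\theta\to0$.

If $c=1$, choose a follower $i_0$ such that the equation of $\mathcal Z$ involves $\theta_{i_0}$. Then $\mathcal Z$, and hence $\mathcal C^\circ$, projects dominantly to $\prod_{i\ne i_0}\Theta_i$. So there is a sequence in $\mathcal C^\circ$ along which $\theta_i\to0$ for all $i\ne i_0$.

Grassmannians are compact, so along a subsequence $T$, $W_i$ and $\mathcal R_i$ converge to subspaces of the same dimensions. From now on these symbols denote the limits. Condition (10) persists, and (9) becomes
$$Ev_i\in W_i\qquad(v\in T)\tag{11}$$
for all but at most $c$ followers.

(The subspaces $U_j$) Define
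$$U_j=\{v_j:v\in T,\ v_1=\dots=v_{j-1}=0\}.$$
Then $\sum_j\dim U_j=\dim T=\dim\mathcal X$. Parts 1 and 2 follow from (8) and (11).

For part 3, fix a follower $i$. If $w_i=r$, no edge entering $i$ is bad, so assume $w_i<r$. For $a\in\mathbb C^q$, write $H(a)=\sum_ka^{[k]}H_k$. Identify $\Theta_i$ with the space of families $\mathbf a=(a_j)$ of vectors in $\mathbb C^q$, indexed by $\mathcal N_i\cup\{i\}$ and summing to zero, so that $\psi_i(v)\mathbf a=\sum_jH(a_j)v_j$. For each $j\in\mathcal N_i\cup\{i\}$ other than the smallest, put
$$Y_j=\{a_j:\mathbf a\in\mathcal R_i,\ a_{j'}=0\text{ for all }j'>j\}\subseteq\mathbb C^q.$$
A zero-sum family supported on the smallest index is zero. So the dimensions of these $|\mathcal N_i|$ spaces add up to $\dim\mathcal R_i=q|\mathcal N_i|-w_i$. Hence $Y_j=\mathbb C^q$ for all but at most $w_i$ of them.

Suppose $Y_j=\mathbb C^q$. Take $v\in T$ vanishing before $j$, and $\mathbf a\in\mathcal R_i$ vanishing after $j$. By (10), $H(a_j)v_j=\psi_i(v)\mathbf a\in W_i$. Since $a_j$ is arbitrary, $H_kU_j\subseteq W_i$ for all $k$. Allowing for the smallest index, at most $w_i+1\le r$ edges entering $i$ are bad.

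For part 4, let $w_i=0$. Then $\mathcal R_i=\Theta_i$ and $W_i=0$, so (10) gives $H_kv_i=H_kv_j$ for all $v\in T$ and $j\in\mathcal N_i$. Thus $H_kv_j$ is constant on each cluster. If $j$ is not the root of its cluster and $v$ vanishes before $j$, then $v$ vanishes at the root, and so $H_kv_j=0$. $\square$
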